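\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pifont}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\emp}{\varnothing}
\newcommand{\thalb}{\tfrac12}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
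\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily General Resolvents beyond Surjective Kernels:\\
Maximality and Optimal Extension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Resolvents and firmly nonexpansive mappings can be defined on a reflexive
Banach space relative to a maximal and strictly monotone kernel $F$.
Bauschke, Wang, and Yao showed that the two notions agree and that every
$F$-firmly nonexpansive mapping has an explicit extension to the whole
space. Their kernel is everywhere defined, surjective, and 3*-monotone,
which excludes many standard Bregman distances. Without surjectivity, a
full extension need not exist, and their construction may miss it when it
does.

We remove these three hypotheses and ask only that the domain and the range
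of $F$ have interior points. The $F$-firmly nonexpansive mappings without
proper extensions are exactly the resolvents of maximal monotone operators.
A given mapping extends to all of $\dom F$ if and only if it extends to each
point separately; we give a formula that decides this and an explicit
extension that works whenever any does. For every Legendre kernel, and for
every kernel in finite dimensions, this extension is defined wherever any
other extension is. The key tool is a new maximal monotone extension that
preserves the domain of the Fitzpatrick function.
\end{abstract}

\section{Introduction}

In what follows, $X$ is a reflexive real Banach space, $X^*$ is its dual,
$\scal{\cdot}{\cdot}$ is the pairing, and $J=\partial\thalb\|\cdot\|^2$ is
the duality mapping. We write $\gra A$, $\dom A$, and $\ran A$ for the graph,
domain, and range of an operator $A\colon X\To X^*$. The operator $A$ is
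\emph{monotone} if $\scal{x-y}{x^*-y^*}\geq0$ for all $(x,x^*)$ and $(y,y^*)$
in $\gra A$, \emph{strictly monotone} if in addition equality forces $x=y$,
and \emph{maximal monotone} if it is monotone and has no proper monotone
extension. The indicator function and the normal cone operator of a set $D$
are $\iota_D$ and $N_D$. For background, see \cite{Simons,Zalinescu}.

In Hilbert space, the everywhere defined firmly nonexpansive mappings are the
resolvents of maximal monotone operators \cite{Minty,EckBer}. Bauschke, Wang,
and Yao \cite{BWY} replaced the identity by a \emph{kernel} $F$. The resolvent
of $A$ then becomes $(A+F)^{-1}F$, and firm nonexpansiveness of $T$ becomes
\begin{equation}\label{e:firm}
\scal{Tx-Ty}{FTx-FTy}\leq\scal{Tx-Ty}{Fx-Fy}.
\end{equation}
They assumed that $F$ is single-valued, maximal monotone, and strictly
monotone, and moreover that
\begin{equation}\label{e:old}
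\dom F=X,\qquad \ran F=X^*,\qquad F\text{ is 3*-monotone}.
\end{equation}
Under these hypotheses, the classical characterization persists
\cite[Corollary~5.2]{BWY}, and each mapping satisfying \eqref{e:firm} has a
constructive extension to $X$ \cite[Theorem~8.1]{BWY}.

Condition \eqref{e:old} is restrictive. It fails for the gradients of the
Boltzmann-Shannon entropy, the Burg entropy, and the exponential function.
Resolvents for such kernels are treated in \cite{BBC03}, and B\`ui and
Combettes \cite{BuiCom} allow far more general kernels in their warped
resolvents. Both papers give sufficient conditions for the resolvent of a
\emph{given} operator to be everywhere defined. The range theorems in
\cite{ML,RoccoML,BotGrad,Bui} likewise concern the sum of given operators.
The extension problem is of a different nature, because the operator has to
be \emph{chosen}. Under \eqref{e:old}, every maximal monotone extension of the
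operator associated with $T$ will do. In general, a poor choice leads to a
dead end even though a full extension of $T$ exists, and the choice made in
\cite{BWY} can be a poor one (Example~\ref{ex:fail}).

Explicit maximal monotone extensions originate with Bauschke and Wang
\cite{BW09}. Extensions with the \emph{smallest} closed domain were obtained
in Hilbert space by Bauschke \cite{Bau07}, constructively in special cases in
\cite{BW10}, and constructively in reflexive spaces by Cavagnari, Savar\'e,
and Sodini \cite[Theorem~2.3]{CSS}. Our problem calls for the opposite
extreme, which to our knowledge has not been constructed before.

\emph{Our goal is to solve the characterization and extension problems
without \eqref{e:old}.} We assume instead that $\dom F$ and $\ran F$ have
interior points, which is automatic in finite dimensions. The main result,
Theorem~\ref{t:main}, attaches to $T$ an explicit convex set $R\subseteq X^*$
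and an explicit extension $\widehat T$ such that
\begin{align*}
\text{$T$ extends to $\dom F$}
&\;\Leftrightarrow\;\text{$T$ extends to each single point of $\dom F$}\\
&\;\Leftrightarrow\;\ran F\subseteq R
\;\Leftrightarrow\;\dom\widehat T=\dom F.
\end{align*}
If $F$ is 3*-monotone or $X$ is finite-dimensional, then
$\dom\widehat T=F^{-1}(\inte R)$, and this set contains the domain of every
other extension. The values of $\widehat T$ may also be confined to any closed
convex superset of $\ran T$.

Section~\ref{s:aux} collects auxiliary results, and Section~\ref{s:kernels}
introduces our kernels. In Section~\ref{s:wide}, we build the new maximal
monotone extension. The characterization is proved in Section~\ref{s:char}
and the extension theorem in Section~\ref{s:main}. Section~\ref{s:all}
determines which domains and ranges extensions can have. Two examples in
Section~\ref{s:ex} conclude the paper.

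\section{Fitzpatrick functions and ranges}\label{s:aux}

Set $Z=X\times X^*$. For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$, write
\[
[z,w]=\scal{x}{y^*}+\scal{y}{x^*},\qquad q(z)=\scal{x}{x^*},\qquad
\Delta(z)=\thalb\|x\|^2+\thalb\|x^*\|^2.
\]
The form $[\cdot,\cdot]$ identifies $Z$ with its dual. The corresponding
conjugate of a function $h$ on $Z$ is
$h^\#\colon z\mapsto\sup_{w\in Z}\big([z,w]-h(w)\big)$, and
$\Delta^\#=\Delta$. We denote the coordinate projections of $Z$ by $P_X$ and
$P_{X^*}$.

Let $A\colon X\To X^*$ be monotone with nonempty graph. Its \emph{Fitzpatrick
function} \cite{Fitz} is
\begin{equation}\label{e:fitz}
\Phi_A\colon Z\to\RX\colon z\mapsto\sup_{a\in\gra A}\big([z,a]-q(a)\big)
=q(z)-\inf_{a\in\gra A}q(z-a).
\end{equation}
This function is convex, it equals $q$ on $\gra A$, and $\Phi_A\leq\Phi_B$
whenever $B$ extends $A$. The operator $A$ is \emph{3*-monotone} if
$\dom A\times\ran A\subseteq\dom\Phi_A$.

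\begin{fact}[Rockafellar]\label{f:rock}
\emph{(See \cite{Rock70} and also \cite{Simons}.)}
Let $A,B\colon X\To X^*$ be maximal monotone. Then $\ran(A+J)=X^*$. If
$\dom A\cap\inte\dom B\neq\emp$, then $A+B$ is maximal monotone.
\end{fact}

\begin{fact}[Burachik-Svaiter]\label{f:BS}
\emph{(See \cite{BS03}.)}
Let $\Psi\colon Z\to\RX$ be proper, lower semicontinuous, and convex, with
$\Psi\geq q$ and $\Psi^\#\geq q$. Then $\menge{z\in Z}{\Psi(z)=q(z)}$ is the
graph of a maximal monotone operator.
\end{fact}

\begin{fact}[Fenchel duality]\label{f:fenchel}
\emph{(See \cite[Theorem~2.8.7]{Zalinescu}.)}
Let $H_1$ and $H_2$ be proper convex functions on a Banach space, with $H_2$
real-valued and continuous. Then
$(H_1+H_2)^*(p)=\min_s\big(H_1^*(p-s)+H_2^*(s)\big)$ for every $p$ in the dual
space.
\end{fact}

The next lemma is due to Br\'ezis and Haraux \cite[Lemme~1]{BH}; see
\cite{Reich} for Banach spaces and \cite{Bui} for a recent account. We include
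the short proof.

\begin{lemma}[Br\'ezis-Haraux]\label{l:BH}
Let $M\colon X\To X^*$ be maximal monotone, and let
$W\subseteq P_{X^*}\dom\Phi_M$. Then $W\subseteq\overline{\ran M}$ and
$\inte W\subseteq\ran M$. In particular,
\begin{equation}\label{e:closures}
\overline{\ran M}=\overline{P_{X^*}\dom\Phi_M}
\quad\text{and}\quad
\overline{\dom M}=\overline{P_X\dom\Phi_M}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $p^*\in W$. For $n\geq1$, Fact~\ref{f:rock} applied to $nM$ provides
$(u_n,u_n^*)\in\gra M$ with $n(p^*-u_n^*)\in Ju_n$. Let $x^*\in W$. By
\eqref{e:fitz}, there are $x\in X$ and $c\in\RR$ such that
$\scal{u_n-x}{u_n^*-x^*}\geq-c$ for all $n$. The subgradient inequality gives
$n\scal{u_n-x}{p^*-u_n^*}\geq\thalb\|u_n\|^2-\thalb\|x\|^2$. Hence
\begin{equation}\label{e:BH}
\tfrac1{2n}\|u_n\|^2\leq c+\thalb\|x\|^2+\scal{u_n-x}{p^*-x^*}.
\end{equation}
Taking $x^*=p^*$, we see that $\|p^*-u_n^*\|=\|u_n\|/n\to0$. Thus
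$p^*\in\overline{\ran M}$.

If $p^*\in\inte W$, then \eqref{e:BH} with $x^*=p^*+v^*$ shows that
$\sup_n\scal{u_n}{v^*}<+\infty$ for all $v^*$ near $0$. By the Uniform
Boundedness Principle and reflexivity, a subsequence of $(u_n)$ converges
weakly to some $u$. Passing to the limit in the monotonicity inequality and
using maximality, we obtain $p^*\in Mu$. Finally, \eqref{e:closures} follows
from the first assertion, applied to $M$ and to $M^{-1}$.
\end{proof}

\begin{lemma}\label{l:strict}
Let $M\colon X\To X^*$ be maximal monotone and strictly monotone, and let $W$
be a convex subset of $X^*$ containing $\ran M$. If $\inte W\neq\emp$ or $X$
is finite-dimensional, then $\ran M\subseteq\inte W$.
\end{lemma}
\begin{proof}
Assume that $p^*\in Mu$ and $p^*\notin\inte W$. Under either hypothesis, there
is $d\in X\smallsetminus\{0\}$ with $\scal{d}{p^*-w^*}\geq0$ for all
$w^*\in W$. Then $\scal{u+d-v}{p^*-v^*}\geq0$ for all $(v,v^*)\in\gra M$. By
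maximality, $p^*\in M(u+d)$, which contradicts strict monotonicity.
\end{proof}

\section{Kernels and their resolvents}\label{s:kernels}

For the rest of the paper, we work under the following hypothesis:
\begin{equation}\label{e:standing}
\boxed{\;\begin{gathered}
\text{$F\colon X\To X^*$ is at most single-valued, maximal monotone,}\\
\text{and strictly monotone;}\\
\text{the sets $U=\dom F$ and $U^*=\ran F$ have nonempty interior.}
\end{gathered}\;}
\end{equation}
Then $F\colon U\to U^*$ is a bijection, and $F^{-1}$ is also maximal and
strictly monotone. Lemmas~\ref{l:BH} and~\ref{l:strict} give
$U^*=\inte P_{X^*}\dom\Phi_F$ and $U=\inte P_X\dom\Phi_F$. Therefore,
\begin{equation}\label{e:open}
\text{$U$ and $U^*$ are open and convex.}
\end{equation}

\begin{example}\label{ex:kernels}
Hypothesis \eqref{e:standing} is satisfied in each of these cases.
\begin{enumerate}
\item $F$ is a kernel in the sense of \cite{BWY}.
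\item\label{ex:legendre} $F=\nabla f$, where $f\colon X\to\RX$ is a Legendre
function \cite{BBC01}. Here $U=\inte\dom f$ and $U^*=\inte\dom f^*$; see
\cite[Section~5]{BBC01}. This kernel is 3*-monotone, because
$\Phi_{\partial f}(x,x^*)\leq f(x)+f^*(x^*)$.
\item $X$ is finite-dimensional, and $F$ is at most single-valued, maximal
monotone, and strictly monotone. The interiority conditions then follow from
Lemma~\ref{l:strict}. For instance, $F$ may be the sum of a Legendre gradient
and any continuous monotone mapping from $X$ to $X^*$.
\end{enumerate}
\end{example}

\begin{definition}
Let $\emp\neq C\subseteq U$, and let $T\colon C\to U$. We call $T$
\emph{$F$-firmly nonexpansive} if \eqref{e:firm} holds for all $x$ and $y$ in
$C$. An \emph{extension} of such a mapping always means an $F$-firmly
nonexpansive extension, and $T$ is \emph{maximal} if it has no extension other
than itself. The operator $A_T\colon X\To X^*$ is given by
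\[
\gra A_T=\menge{(Tx,Fx-FTx)}{x\in C}.
\]
The \emph{$F$-resolvent} of $B\colon X\To X^*$ is $T_B=(B+F)^{-1}F$.
\end{definition}

The algebraic part of \cite[Propositions~4.2 and~5.1]{BWY} carries over in the
following form.

\begin{proposition}\label{p:dict}
Let $\emp\neq C\subseteq U$, let $T\colon C\to U$, and let $B\colon X\To X^*$
be monotone.
\begin{enumerate}
\item $T$ is $F$-firmly nonexpansive $\Leftrightarrow$ $A_T$ is monotone.
\item $T_B$ is at most single-valued, $\dom T_B=F^{-1}(\ran(B+F))$, and
$\ran T_B\subseteq U\cap\dom B$.
\item $T_B$ agrees with $T$ on $C$ $\Leftrightarrow$
$\gra A_T\subseteq\gra B$.
\item If $\dom T_B\neq\emp$, then $T_B$ is $F$-firmly nonexpansive.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) is a rearrangement of \eqref{e:firm}. Next, $u\in T_Bx$ means that
$x$ and $u$ lie in $U$ and that $(u,Fx-Fu)\in\gra B$. Together with the strict
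monotonicity of $B+F$, this gives (ii) and (iii). For (iv), apply (iii) and
(i) to $T=T_B$.
\end{proof}

Given a monotone operator $B$ with nonempty graph and a convex set
$D\subseteq X$, define
\begin{align}
R_D(B)&=\menge{x^*+y^*}{(\exists\,x\in D)\;\;
(x,x^*)\in\dom\Phi_B\text{ and }(x,y^*)\in\dom\Phi_F},\label{e:R}\\
G_D(B)&=\menge{x^*}{(\exists\,x\in D\cap U)\;\;(x,x^*)\in\dom\Phi_B}.
\label{e:G}
\end{align}
Both sets are convex, being linear images of convex sets. We omit the
subscript when $D=X$. The next result is of Br\'ezis-Haraux type; compare
\cite{BH,Simons} and \cite[Theorem~8]{Bui}. Strict monotonicity turns the
usual approximate equalities into exact ones.

\begin{proposition}\label{p:range}
Let $B\colon X\To X^*$ be maximal monotone with $U\cap\dom B\neq\emp$.
\begin{enumerate}
\item\label{p:range1} $\ran(B+F)\subseteq R(B)\subseteq\overline{\ran(B+F)}$.
\item\label{p:range2} If $\inte R(B)\neq\emp$ or $X$ is finite-dimensional,
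then $\ran(B+F)=\inte R(B)$.
\item\label{p:range3} If $F$ is 3*-monotone, then
$\ran(B+F)=\inte R(B)=G(B)+U^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
The operator $M=B+F$ is strictly monotone, and it is maximal monotone by
Fact~\ref{f:rock}. Clearly, $\ran M\subseteq R(B)$. If $(x,x^*)\in\dom\Phi_B$
and $(x,y^*)\in\dom\Phi_F$, then
\[
\scal{x-u}{x^*+y^*-(u^*+Fu)}=\scal{x-u}{x^*-u^*}+\scal{x-u}{y^*-Fu}
\]
is bounded below over all $u\in U$ and $u^*\in Bu$. Hence
$R(B)\subseteq P_{X^*}\dom\Phi_M$, and Lemmas~\ref{l:BH} and~\ref{l:strict}
yield \ref{p:range1} and \ref{p:range2}. If $F$ is 3*-monotone, then
$\ran M\subseteq G(B)+U^*\subseteq R(B)$. The middle set is nonempty and open,
so \ref{p:range3} follows from \ref{p:range2}.
\end{proof}

\section{The widest maximal monotone extension}\label{s:wide}

By Proposition~\ref{p:range}, the domain of $T_B$ is governed by $\dom\Phi_B$,
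and this set can only shrink when $B$ is enlarged. We now show that maximality
can be reached with no shrinking at all. The kernel plays no role in this
section.

\begin{theorem}\label{t:wide}
Let $A\colon X\To X^*$ be monotone with nonempty graph, and let $D$ be a closed
convex subset of $X$ containing $\dom A$. Carry out these steps.
\begin{dingautolist}{192}
\item Put $\kappa=\thalb\|\cdot\|^2+\iota_D$ and
$\Delta_D\colon(x,x^*)\mapsto\kappa(x)+\kappa^*(x^*)$.
\item Put $\Theta=g^\#$, where
\[
g\colon Z\to\RX\colon z\mapsto
\begin{cases}
q(z),&\text{if $z\in\gra A$;}\\
\max\{\Phi_A(z),\Delta_D(z)\},&\text{otherwise.}
\end{cases}
\]
\item Put
$\Psi\colon z\mapsto\inf_{w\in Z}
\big(\thalb\Theta(z+w)+\thalb\Theta^\#(z-w)+\Delta(w)\big)$.
\item Let $\widehat A$ be the operator with graph
$\menge{z\in Z}{\Psi(z)=q(z)}$.
\end{dingautolist}
Then $\widehat A$ is a maximal monotone extension of $A$ with
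$\dom\widehat A\subseteq D$. Moreover,
\begin{equation}\label{e:sandwich}
\Phi_A\leq\Phi_{\widehat A}\leq\max\{\Phi_A,\Delta_D\}
\end{equation}
and
\begin{equation}\label{e:samedom}
\dom\Phi_{\widehat A}=\dom\Phi_A\cap(D\times X^*).
\end{equation}
\end{theorem}
\begin{proof}
Since $\kappa$ is proper and $\kappa\geq\thalb\|\cdot\|^2$, its conjugate is
real-valued. Thus $\dom\Delta_D=D\times X^*$. Since $\Phi_A=q$ on $\gra A$, we
have $\Phi_A\leq g\leq\max\{\Phi_A,\Delta_D\}$ on $Z$.

\emph{Step 1: $\Theta\leq\Psi\leq g$.} We claim that
\begin{equation}\label{e:additive}
(\forall z\in Z)(\forall w\in Z)\quad[z,w]\leq g(z)+g(w).
\end{equation}
If $w\in\gra A$, then $[z,w]-g(w)=[z,w]-q(w)\leq\Phi_A(z)\leq g(z)$. The case
$z\in\gra A$ is symmetric. If neither point lies in $\gra A$, two applications
of the Fenchel-Young inequality for $\kappa$ give
$[z,w]\leq\Delta_D(z)+\Delta_D(w)\leq g(z)+g(w)$. This proves
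\eqref{e:additive}, which says that $\Theta\leq g$. Taking conjugates, we get
\[
\Theta=g^\#\leq\Theta^\#=g^{\#\#}\leq g.
\]
As $g$ is finite on $\gra A$, the lower semicontinuous convex functions
$\Theta$ and $\Theta^\#$ are proper. The choice $w=0$ in the definition of
$\Psi$ shows that $\Psi\leq g$. The inequality $\Theta^\#\geq\Theta$ and the
convexity of $\Theta$ show that $\Psi\geq\Theta$.

\emph{Step 2: $\Psi^\#=\Psi$.} On $Z\times Z$, set
$H_1(a,b)=\Theta(a)+\Theta^\#(b)$ and $H_2(a,b)=\thalb\Delta(a-b)$. With the
pairing $[\cdot,\cdot]$ in each factor, $H_1^*(s,t)=\Theta^\#(s)+\Theta(t)$,
while $H_2^*(s,t)$ equals $2\Delta(s)$ if $t=-s$, and $+\infty$ otherwise. Let
$p\in Z$. The substitution $(a,b)=(z+w,z-w)$ and Fact~\ref{f:fenchel} yield
\begin{align*}
2\Psi^\#(p)&=\sup_{a,b\in Z}\big([a,p]+[b,p]-H_1(a,b)-H_2(a,b)\big)\\
&=\min_{s\in Z}\big(\Theta^\#(p-s)+\Theta(p+s)+2\Delta(s)\big)=2\Psi(p).
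\end{align*}

\emph{Step 3: maximality and \eqref{e:sandwich}.} By Steps~1 and~2, $\Psi$ is
proper, lower semicontinuous, and convex, and
$2\Psi(z)=\Psi(z)+\Psi^\#(z)\geq[z,z]=2q(z)$. So $\widehat A$ is maximal
monotone by Fact~\ref{f:BS}. On $\gra A$ we have $q\leq\Psi\leq g=q$; hence
$\widehat A$ extends $A$ and $\Phi_A\leq\Phi_{\widehat A}$. Furthermore,
\[
\Phi_{\widehat A}(z)=\sup_{a\in\gra\widehat A}\big([z,a]-\Psi(a)\big)
\leq\Psi^\#(z)=\Psi(z)\leq g(z),
\]
and \eqref{e:sandwich} follows.

\emph{Step 4: the domains.} Let $z=(x,x^*)\in Z$ with $x\notin D$. Choose
$v^*\in X^*$ such that $\sigma=\sup_{y\in D}\scal{y}{v^*}<\scal{x}{v^*}$. Fix
$a\in\gra A$, and put $w_t=a+(0,tv^*)$ for $t\geq0$. Both $\dom A$ and
$\dom\kappa$ lie in $D$, so
\[
\Phi_A(w_t)\leq\Phi_A(a)+t\sigma
\quad\text{and}\quad
\Delta_D(w_t)\leq\Delta_D(a)+t\sigma.
\]
Thus $g(w_t)\leq c+t\sigma$ for some $c\in\RR$ independent of $t$, and
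\[
\Psi(z)\geq\Theta(z)\geq[z,w_t]-g(w_t)
\geq[z,a]-c+t\big(\scal{x}{v^*}-\sigma\big).
\]
Letting $t\to+\infty$ gives $\Psi(z)=+\infty$. Hence
$\dom\widehat A\subseteq D$, and \eqref{e:closures} implies that
$\dom\Phi_{\widehat A}\subseteq D\times X^*$. Combined with
\eqref{e:sandwich}, this proves \eqref{e:samedom}.
\end{proof}

\begin{corollary}
Take $D=X$ in Theorem~\ref{t:wide}. Then every monotone extension $B$ of $A$
satisfies $\dom B\subseteq\overline{\dom\widehat A}$ and
$\ran B\subseteq\overline{\ran\widehat A}$.
\end{corollary}
\begin{proof}
We have $\gra B\subseteq\dom\Phi_B\subseteq\dom\Phi_A=\dom\Phi_{\widehat A}$.
Now use \eqref{e:closures}.
\end{proof}

\begin{remark}
The average in \ding{194} and its self-conjugacy are due to Bauschke and Wang
\cite{BW09}, who apply it to $\Phi_A$. Applying it to a modified function in
order to confine the domain is the approach of \cite{CSS}. Inequality
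\eqref{e:additive} has the form of Svaiter's additivity condition for
enlargements \cite{Svaiter}. What is new is the choice of $g$, and with it the
upper bound in \eqref{e:sandwich} and the identity \eqref{e:samedom}.
\end{remark}

\section{Characterization of maximal mappings}\label{s:char}

Under \eqref{e:old}, an $F$-firmly nonexpansive mapping $T$ has full domain
exactly when $A_T$ is maximal monotone. This is false if $U\neq X$ (take
$T=\Id|_U$), and it is false if $U^*\neq X^*$ (take $T$ constant on $U$). The
following statement holds for all our kernels. Its proof uses the localization
argument of Fitzpatrick and Phelps \cite{FP}.

\begin{theorem}[characterization]\label{t:char}
Let $\emp\neq C\subseteq U$, and let $T\colon C\to U$. Then $T$ is a maximal
$F$-firmly nonexpansive mapping $\Leftrightarrow$ $T=T_B$ for some maximal
monotone $B\colon X\To X^*$. For any such $B$, we have
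$C=U$ $\Leftrightarrow$ $U^*\subseteq R(B)$.
\end{theorem}
\begin{proof}
``$\Rightarrow$'': Let $B$ be a maximal monotone extension of $A_T$. By
Proposition~\ref{p:dict}, $T_B$ is an extension of $T$, so $T_B=T$.

``$\Leftarrow$'': By Proposition~\ref{p:dict}, $T$ is $F$-firmly nonexpansive
and $U\cap\dom B\neq\emp$. Hence $M=B+F$ is maximal monotone. Suppose that an
extension of $T$ takes the value $u_0$ at $x_0\in U$. If $(u,p^*)\in\gra M$ and
$p^*\in U^*$, then $u=TF^{-1}p^*$, and \eqref{e:firm} gives
\begin{equation}\label{e:local}
\scal{u-u_0}{p^*-Fx_0}\geq\scal{u-u_0}{Fu-Fu_0}\geq0.
\end{equation}
Fix $x_1\in C$. Let $K$ be the sum of the segment joining $Fx_0$ to $Fx_1$ and
a closed ball centered at $0$. By \eqref{e:open}, we may choose the radius
positive and so small that $K\subseteq U^*$. The set $K$ is closed and convex,
and $Fx_1\in\dom M^{-1}\cap\inte K$. Therefore $M^{-1}+N_K\colon X^*\To X$ is
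maximal monotone by Fact~\ref{f:rock}.

If $p^*\in K$ and $v\in N_Kp^*$, then $\scal{v}{p^*-Fx_0}\geq0$. Adding this to
\eqref{e:local} and using maximality, we see that $(Fx_0,u_0)$ belongs to the
graph of $M^{-1}+N_K$. In particular $Fx_0\in\ran M$, that is, $x_0\in C$. So
$T$ is maximal.

Finally, $C=U$ means that $U^*\subseteq\ran(B+F)$. Since $U^*$ is nonempty and
open, Proposition~\ref{p:range} shows that this is equivalent to
$U^*\subseteq R(B)$.
\end{proof}

Under \eqref{e:old}, we have $R(B)=X^*$ and $A_{T_B}=B$, and
Theorem~\ref{t:char} reduces to the maximality statement in
\cite[Corollary~5.2]{BWY}. In contrast, every kernel that is not surjective
admits dead ends.

\begin{corollary}\label{c:deadend}
If $U^*\neq X^*$, then some maximal $F$-firmly nonexpansive mapping has a
domain different from $U$.
\end{corollary}
\begin{proof}
By \eqref{e:open}, there is $d\in X\smallsetminus\{0\}$ that is bounded above
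on $U^*$. Choose $b^*\in X^*$ with $\scal{d}{b^*}<0$ and so small that
$b^*+U^*$ meets $U^*$. Comparing the suprema of $d$ on these two sets shows
that $U^*\not\subseteq b^*+U^*$. The constant operator $B\equiv b^*$ is maximal
monotone, and $\dom T_B=F^{-1}(b^*+U^*)$ is neither $\emp$ nor $U$. Apply
Theorem~\ref{t:char}.
\end{proof}

\section{Optimal constructive extension}\label{s:main}

We come to our main result. The choice $D=X$ corresponds to the unconstrained
extension problem.

\begin{theorem}[optimal extension]\label{t:main}
Let $T\colon C\to U$ be $F$-firmly nonexpansive, and let $D$ be a closed convex
subset of $X$ containing $\ran T$. Set $R=R_D(A_T)$ and
\[
E=\menge{x\in U}{\text{$T$ has an extension to $C\cup\{x\}$ with values in $D$}}.
\]
Construct $\widehat A$ from $A=A_T$ and $D$ as in Theorem~\ref{t:wide}, and put
\[
\widehat T=(\widehat A+F)^{-1}F.
\]
Then $\widehat T$ is a maximal extension of $T$ with values in $D$, and it has
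the following properties.
\begin{enumerate}
\item\label{t:main1} $T$ has an extension to $U$ with values in $D$
$\;\Leftrightarrow\;$ $E=U$ $\;\Leftrightarrow\;$ $U^*\subseteq R$
$\;\Leftrightarrow\;$ $\dom\widehat T=U$.
\item\label{t:main2} If $\inte R\neq\emp$, then
\begin{equation}\label{e:greatest}
\dom\widehat T=E=F^{-1}(\inte R);
\end{equation}
consequently, $\dom\widehat T$ contains the domain of every extension of $T$
with values in $D$.
\item\label{t:main3} If $X$ is finite-dimensional or $F$ is 3*-monotone, then
$\inte R\neq\emp$. In the latter case, $\inte R=G_D(A_T)+U^*$.
\item\label{t:main4} In all cases, $F(\dom\widehat T)$ is a dense subset of
$F(E)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{p:dict} and Theorems~\ref{t:wide} and~\ref{t:char} show that
$\widehat T$ is a maximal extension of $T$ with values in $D$. The domain of
any extension with values in $D$ lies in $E$; in particular,
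$\dom\widehat T\subseteq E$. By \eqref{e:samedom},
\begin{equation}\label{e:RR}
R(\widehat A)=R\quad\text{and}\quad G(\widehat A)=G_D(A_T).
\end{equation}
Since $\emp\neq\ran T\subseteq U\cap\dom\widehat A$,
Proposition~\ref{p:range} applies to $\widehat A$.

Now let $x\in E$, and let $S$ be an extension of $T$ to $C\cup\{x\}$ with
values in $D$. Let $B_x$ be the operator that Theorem~\ref{t:wide} produces
from $A_S$ and $D$. Then $B_x+F$ is strictly monotone and, by
Fact~\ref{f:rock}, maximal monotone. Using
Proposition~\ref{p:range}\ref{p:range1}, \eqref{e:samedom}, and
$\Phi_{A_T}\leq\Phi_{A_S}$, we obtain
\begin{equation}\label{e:competitor}
Fx\in\ran(B_x+F)\subseteq R(B_x)=R_D(A_S)\subseteq R.
\end{equation}

\ref{t:main2}: Let $x\in E$. By \eqref{e:competitor}, Lemma~\ref{l:strict}
applies with $M=B_x+F$ and $W=R$, so $Fx\in\inte R$. On the other hand,
$\inte R=\ran(\widehat A+F)$ by \eqref{e:RR} and
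Proposition~\ref{p:range}\ref{p:range2}. Hence
$E\subseteq F^{-1}(\inte R)=\dom\widehat T\subseteq E$.

\ref{t:main1}: The first condition implies the second by restriction, and the
second implies the third by \eqref{e:competitor}. If $U^*\subseteq R$, then
$\emp\neq U^*\subseteq\inte R$, and \ref{t:main2} gives $\dom\widehat T=U$. The
last condition obviously implies the first.

\ref{t:main3}: Since $\ran(\widehat A+F)\neq\emp$, this follows from
\eqref{e:RR} and items \ref{p:range2} and \ref{p:range3} of
Proposition~\ref{p:range}.

\ref{t:main4}: By \eqref{e:competitor}, \eqref{e:RR},
Proposition~\ref{p:range}\ref{p:range1}, and the openness of $U^*$,
\[
F(E)\subseteq U^*\cap\overline{\ran(\widehat A+F)}
\subseteq\overline{U^*\cap\ran(\widehat A+F)}
=\overline{F(\dom\widehat T)}.\qedhere
\]
\end{proof}

\begin{remark}
Under \eqref{e:old}, item \ref{t:main3} gives $R=X^*$. Thus $\widehat T$ is
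defined on all of $X$, which is the conclusion of \cite[Theorem~8.1]{BWY}. Note
also that the first equivalence in \ref{t:main1} is not an instance of the
usual Zorn's lemma argument. The condition $E=U$ concerns the single mapping
$T$, and extensions of $T$ need not inherit it; see Example~\ref{ex:fail}.
\end{remark}

For a Legendre function $f$, the $\nabla f$-firmly nonexpansive mappings are
known as $D$-firm \cite{BBC03} or Bregman firmly nonexpansive. Their extension
problem now has a complete solution.

\begin{corollary}[Bregman firmly nonexpansive mappings]\label{c:bregman}
Let $f\colon X\to\RX$ be Legendre, let $F=\nabla f$, and let $T\colon C\to U$
be $F$-firmly nonexpansive. Then some extension of $T$ is defined at $x\in U$
if and only if there exist $u$ and $y$ in $U$ such that
\begin{equation}\label{e:criterion}
\inf_{c\in C}\;\big\langle Tc-u,\;
\nabla f(c)-\nabla f(Tc)-\nabla f(x)+\nabla f(y)\big\rangle>-\infty.
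\end{equation}
The extension $\widehat T$, with $D=X$, is defined at all such points at once.
Moreover, every $F$-firmly nonexpansive mapping extends to $U$ if and only if
$f$ is cofinite, i.e., $\dom f^*=X^*$.
\end{corollary}
\begin{proof}
By \eqref{e:fitz}, inequality \eqref{e:criterion} says that
$(u,Fx-Fy)\in\dom\Phi_{A_T}$. Hence $u$ and $y$ exist exactly when
$Fx\in G(A_T)+U^*$. Since $F$ is 3*-monotone, the first two assertions follow
from Theorem~\ref{t:main}. If $f$ is cofinite, then $U^*=X^*$ and every
$x\in U$ qualifies. Otherwise, Corollary~\ref{c:deadend} applies.
\end{proof}

\section{Domains and ranges of extensions}\label{s:all}

Theorem~\ref{t:wide} also lets us list the domains of all maximal extensions,
from the smallest to the largest.

\begin{theorem}\label{t:domains}
Suppose that $F$ is 3*-monotone, and let $T$ be $F$-firmly nonexpansive. Then
the domains of the maximal extensions of $T$ are exactly the sets
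\[
F^{-1}(Q+U^*),\quad\text{where $Q$ is convex and }
\ran A_T\subseteq Q\subseteq G(A_T).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{t:char} and Proposition~\ref{p:dict}, the maximal extensions of
$T$ are the mappings $T_B$, where $B$ is a maximal monotone extension of $A_T$.
For such $B$, the set $G(B)$ is convex,
$\ran A_T\subseteq G(B)\subseteq G(A_T)$, and $\dom T_B=F^{-1}(G(B)+U^*)$ by
Proposition~\ref{p:range}\ref{p:range3}.

Conversely, let $Q$ be as stated. Apply Theorem~\ref{t:wide} in the space $X^*$
to $A_T^{-1}$ and $\overline Q$, and invert the result. This gives a maximal
monotone extension $B$ of $A_T$ with
$\dom\Phi_B=\dom\Phi_{A_T}\cap(X\times\overline Q)$. Thus
$Q\subseteq G(B)\subseteq\overline Q$. As $U^*$ is open, we have
$\overline Q+U^*=Q+U^*$, and so $\dom T_B=F^{-1}(Q+U^*)$.
\end{proof}

The corresponding result for ranges adds information even in the setting of
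\cite{BWY}. For $F=\Id$, the case in which $D$ is the closed convex hull of
$\ran T$ goes back to \cite{Bau07}.

\begin{theorem}
Suppose that \eqref{e:old} holds, let $T$ be $F$-firmly nonexpansive, and let
$D\subseteq X$. Then $D=\overline{\ran S}$ for some extension $S\colon X\to X$
of $T$ if and only if $D$ is convex and
\[
\ran T\subseteq D=\overline{D\cap P_X\dom\Phi_{A_T}}.
\]
\end{theorem}
\begin{proof}
Since $F\colon X\to X^*$ is bijective, $\ran T_B=\dom B$ for every $B$. An
extension $S\colon X\to X$ is maximal, so $S=T_B$ for a maximal monotone
extension $B$ of $A_T$. Then $D=\overline{\dom B}$ is convex by
\eqref{e:closures}, and
$\ran T\subseteq\dom B\subseteq D\cap P_X\dom\Phi_{A_T}$. This proves
necessity. Conversely, if $D$ is as stated, then the mapping $\widehat T$ of
Theorem~\ref{t:main} has domain $X$, and
$\overline{\ran\widehat T}=\overline{\dom\widehat A}=D$ by \eqref{e:closures}
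and \eqref{e:samedom}.
\end{proof}

\section{Examples}\label{s:ex}

Our first example shows that Theorem~\ref{t:main} cannot be obtained from the
construction in \cite{BWY}.

\begin{example}\label{ex:fail}
Let $X=\RR^2$ and $F=\nabla f$, where $f(\xi_1,\xi_2)=e^{\xi_1}+e^{\xi_2}$.
Define $T$ on two rays by
\[
T(-t,\ln2)=(-t,0)\quad\text{and}\quad T(\ln2,-t)=(0,-t)\qquad(t\geq0).
\]
Then $T$ is $F$-firmly nonexpansive, and $\widehat T$ (with $D=X$) is defined
on all of $\RR^2$. However, the procedure of \cite[Theorem~8.1]{BWY} returns a
maximal extension $\widetilde T$ that is undefined whenever
$e^{\xi_1}+e^{\xi_2}\leq\thalb$.
\end{example}
\begin{proof}
Here $U=\RR^2$ and $U^*=\left]0,+\infty\right[^2$. Denote the standard unit
vectors by $e_1$ and $e_2$. The graph of $A=A_T$ consists of the pairs
$(-te_1,e_2)$ and $(-te_2,e_1)$ with $t\geq0$. It is monotone because
$\scal{-te_1+se_2}{e_2-e_1}=t+s$. From \eqref{e:fitz}, with $x=(\xi_1,\xi_2)$,
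we compute
\[
\Phi_A(x,x^*)=\max\{\xi_1,\xi_2\}+\iota_{\RR^2_+}(x^*)
\quad\text{and}\quad
\Phi_A^\#(x,x^*)=\iota_{\RR^2_-}(x)+\iota_\Sigma(x^*),
\]
where $\Sigma$ is the segment joining $e_1$ to $e_2$. Hence
$G(A)+U^*=\RR^2_++U^*=U^*$, and Theorem~\ref{t:main} gives
$\dom\widehat T=\RR^2$.

The maximal monotone extension $\widetilde A$ used in \cite{BWY} results from
steps \ding{194} and \ding{195} of Theorem~\ref{t:wide} with $\Phi_A$ in place
of $\Theta$. Its graph therefore lies in
$\thalb(\dom\Phi_A+\dom\Phi_A^\#)$, and
$\ran\widetilde A\subseteq\thalb(\RR_+^2+\Sigma)$. So the coordinates of every
point in $\ran(\widetilde A+F)$ have sum greater than $\thalb$. This gives the
claim about the domain of $\widetilde T=T_{\widetilde A}$, and
$\widetilde T$ is maximal by Theorem~\ref{t:char}.
\end{proof}

The second example shows that the hypothesis $\inte R\neq\emp$ in
Theorem~\ref{t:main}\ref{t:main2} cannot be omitted, whichever construction is
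used.

\begin{example}\label{ex:sharp}
On $X=\ell^2$, there are a linear isomorphism $F$ satisfying
\eqref{e:standing}, an $F$-firmly nonexpansive mapping $T$, and points $x_1$
and $x_2$ such that $T$ extends to $x_1$ and to $x_2$, but not to both.
\end{example}
\begin{proof}
Set $L(\xi_n)_{n\geq1}=(-\xi_2,\xi_1,-\xi_4,\xi_3,\ldots)$,
$K(\xi_n)_{n\geq1}=(2^{-n}\xi_n)_{n\geq1}$, and $F=L+K$. Since $L$ is a skew
surjective isometry and $K$ is positive definite with $\|K\|=\thalb$, the
operator $F$ is a strictly monotone isomorphism. Being continuous, it is
maximal monotone. Pick a unit vector $e\notin\ran K$, put $V=\{e\}^\perp$, and
define $T$ on $C=F^{-1}K(V)$ by $T(F^{-1}Kv)=v$. Then
$\gra A_T=\menge{(v,-Lv)}{v\in V}$, so $T$ is $F$-firmly nonexpansive.

Assigning the value $u$ to a point $x\notin C$ gives an extension exactly when
\[
(\forall v\in V)\quad0\leq\scal{u-v}{Fx-Fu+Lv}=\scal{u-v}{Fx-Ku},
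\]
that is, when $Fx-Ku=se$ for some $s\in\RR$ with $s\scal{u}{e}\geq0$. Consider
$x_1=F^{-1}Ke$ and $x_2=F^{-1}e$, neither of which lies in $C$. Because $K$ is
injective and $e\notin\ran K$, the only admissible value at $x_1$ is $u_1=e$
(with $s=0$), and the only one at $x_2$ is $u_2=0$ (with $s=1$). These values
are incompatible, since
\[
\scal{u_1-u_2}{(Fx_1-Fu_1)-(Fx_2-Fu_2)}=\scal{e}{-Le-e}=-1.\qedhere
\]
\end{proof}

\begin{remark}
Kernels whose domain has empty interior, such as entropy gradients on
infinite-dimensional $L^p$ spaces with $1<p<+\infty$, are not covered by
\eqref{e:standing}. Theorem~\ref{t:wide} remains available for them, but the
sum theorem no longer applies. We do not know what form
Theorem~\ref{t:main} takes in that setting.
\end{remark}

\end{document}
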